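# The Cost of an Equality Tolerance: Runtime Bounds for NSGA-II and Related Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolutionary multiobjective algorithms usually relax equality constraints to a tolerance $\tau$ and rank feasible points first. We bound their running time as $\tau\to0$.

The main theorem concerns NSGA-II with its standard real-coded operators, duplicates retained, uniform initialization and a fixed population size. There are $s$ equality constraints, and the feasible set is interior to the search box and nowhere tangent to a coordinate direction. For every objective, NSGA-II needs at least order $\tau^{-1}$ evaluations to find a feasible point. Under explicit rank conditions, it needs at least order $\tau^{-2}$ to spread out its whole population ($s\ge2$), and order $\tau^{-s}$ to visit two separate parts of the feasible set. Blind random sampling attains these three orders when $s=1$, when $s=2$, and for every $s$, respectively.

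The constants in that theorem depend badly on the population size. A second bound depends on it only linearly, for Pareto points located at random. We also show that, once the population is feasible, no covariance adaptation of parent-centered Gaussian mutation beats order $\tau^{-1/2}$ on curved constraints. By contrast, a regular homotopy path with a nondegenerate endpoint costs $O(\log\log(1/\tau))$ steps.

## 1 Multiobjective Optimization with Equality Tolerances

Equality constraints express budgets and conservation laws in multiobjective optimization (MOO). Continuation methods enforce them by Newton corrections. Evolutionary algorithms usually enforce them by selection. This paper measures the cost of the second choice.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Consider
$$
\min_{x\in[0,1]^n} f(x)\qquad\text{subject to}\qquad g(x)\le0,\quad h(x)=0, \tag{1}
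$$
where $f=(f_1,\dots,f_p)$, and $g=(g_1,\dots,g_m)$ and $h=(h_1,\dots,h_s)$ are $C^2$ on $\mathbb R^n$, with $s\ge1$. Throughout, the feasible set $\Omega$ is nonempty and lies in the interior of $I^n$, where $I=[\rho,1-\rho]$ and $\rho>0$ is fixed.

**Definition 1.** A point of the box is *$\tau$-feasible* if $g(x)\le0$ and $\|h(x)\|\le\tau$. Its *violation* is
$$
V(x)=\tau+\sum_i(|h_i(x)|-\tau)_++\sum_i g_i(x)_+ .
$$
The *tube* of width $b$ is $S_b=\{x\in[0,1]^n:\|h(x)\|\le b,\ g_i(x)\le b\text{ for all }i\}$.

The added constant $\tau$ does not affect rankings. A point is $\tau$-feasible exactly when $V(x)=\tau$, and $\{V\le b\}\subset S_b$. By compactness, every neighborhood of $\Omega$ contains $S_b$ for small $b$.

The motivation comes from Ogunleye, Yao, Zhang and Bui (2026), who compare a homotopy method with evolutionary algorithms. On a problem with two equalities they give NSGA-II 640,000 evaluations. As $\tau$ decreases from $10^{-1}$ to $10^{-4}$, the covered fraction of the range of $f_1$ falls from $0.988$ to $0.0018$. They caution that their experiments do not rank the methods in general. We ask whether such a failure is unavoidable, and how much computation would overcome it.

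The difficulty is well known empirically (Cuate et al. 2020), and it has prompted shrinking tolerances (Ben Hamida and Schoenauer 2002). The runtime analyses of NSGA-II by Zheng and Doerr (2023) and Doerr and Qu (2023) concern unconstrained bit strings. In continuous spaces, the general lower bounds of Teytaud and Gelly (2006) and Jägersküpper (2008) are logarithmic in the accuracy. We borrow from Jägersküpper the idea of bounding progress uniformly over step sizes, and from Goldberg and Deb (1991) the notion of takeover. We know of no earlier bound for real-coded NSGA-II in terms of the equality tolerance.

The contributions are as follows.

1. Theorem 1 limits the speed of a population inside a tube. It holds for every selection rule and every population size.
2. Theorem 2 gives the orders $\tau^{-1}$, $\tau^{-2}$ and $\tau^{-s}$ for NSGA-II from a uniform start. It holds for every objective and every fixed population size, under the geometric conditions of Section 2.2.
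3. Theorem 3 gives bounds that are linear in the population size when the target is located at random.

Section 2 proves these results. Section 3 gives matching algorithms and the comparison with continuation. Section 4 contains examples, and Section 5 states the limitations.

## 2 Runtime Theory for Feasibility-First Algorithms

### 2.1 Classical Evolutionary Approaches

The following scheme uses the feasibility rule of Deb (2000) and the simulated binary crossover of Deb and Agrawal (1995). Its parameters are an even population size $N$, probabilities $p_c\in[0,1]$ and $p_m\in(0,1)$, and indices $\eta_c,\eta_m\ge0$.

**Algorithm 1.** Draw $N$ independent uniform points of the box to form $P_0$. Given $P_t$, perform steps 1–3 independently $N/2$ times, and then step 4.

1. *Selection.* Choose two parents. Each is the member with smaller violation among two drawn uniformly with replacement. Each parent is the *base parent* of one child, which starts as its copy.
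2. *Crossover.* With probability $p_c$ the pair is recombined, and then each coordinate is crossed independently with probability $1/2$. For parents $x,x'$, a crossed coordinate of a child becomes
$$
\tfrac12(x_j+x_j')\pm\tfrac12\beta|x_j-x_j'|.
$$
The sign is random. The factor $\beta$ has density proportional to $\gamma(\beta)=\min(\beta^{\eta_c},\beta^{-\eta_c-2})$ on those values $\beta\ge0$ that keep the coordinate in $[0,1]$. The two children may share random numbers.
3. *Mutation.* Independently with probability $p_m$, each coordinate of each child moves left or right with equal chances. The length $u$ has density proportional to $(1-u)^{\eta_m}$ on those lengths that keep it in $[0,1]$.
4. *Survival.* Keep the $N$ points of smallest violation from the *pool* of $2N$ members and offspring.

Ties between points that are not $\tau$-feasible are broken uniformly at random. Choices between $\tau$-feasible points may follow any rule. Nondominated sorting with crowding distance gives NSGA-II (Deb et al. 2002). Reference directions give constrained NSGA-III (Jain and Deb 2014). Running time is the number of offspring drawn.

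Some results hold for any *population algorithm*, meaning one in which each new population consists of old members and offspring, and each offspring $y$ has a base parent $x$ in the current population. We use two conditions on the law of $y$, given the history and the choice of parents and operator parameters. Here $A$ is a constant.

- **(V1) Coordinatewise variation.** The coordinates of $y$ are independent, and on $I\setminus\{x_j\}$ the law of $y_j$ has a density at most $A/|y_j-x_j|$.
- **(V2) Radial variation.** We have $y=x+\xi e$ with $|e|=1$ and $\xi\ge0$. Given $e$, the law of $\xi$ on $(0,\infty)$ has a density at most $A/\xi$.

Neither condition involves a step size. Gaussian or Cauchy mutation with arbitrary coordinatewise step sizes satisfies (V1). Parent-centered Gaussian mutation with any covariance satisfies (V2), because given $e$ the radius is a multiple of a $\chi$ variable.

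### 2.2 Assumptions and Regularity Conditions

Let $\partial_jh\in\mathbb R^s$ be the $j$th column of the Jacobian $J_h$. Let $U\subset I^n$ be compact.

- **(A)** $U$ is *oblique* if $\partial_jh\ne0$ on $U$ for every $j$.
- **(B)** $U$ is *doubly oblique* if $n,s\ge2$, any two columns of $J_h$ are independent on $U$, and no coordinate line through a point of $U\cap\Omega$ meets $\Omega$ again.
- **(C)** $U$ is *curved* if $\big(J_h(x)e,\ D^2h(x)[e,e]\big)\ne0$ for all $x\in U$ and all unit vectors $e$.
- **(D)** A partition of $\Omega$ into nonempty compact sets $Z,Z'$ is *separated* if, for $x$ and $y$ in different parts, the columns $\partial_jh(y)$ with $y_j\ne x_j$ span $\mathbb R^s$.

One linear equality involving every variable makes every $U$ oblique. A point of $\Omega$ is *regular* if $g<0$ and $J_h$ has rank $s$ there.

Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $n,g,h,\rho$, the sets in (A)–(D), and the operator parameters. They do not depend on $f,N,\tau,b$ or $\delta$.

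### 2.3 One-Step Estimates

**Lemma 1.** Let $Y$ be compact, and let $J$ be a set of $k$ indices whose columns are independent on $Y$. For any fixed values of the other coordinates, the set $\{y_J:y\in Y,\ \|h(y)\|\le b\}$ has measure at most $Cb^k$.

*Proof.* Each point of $Y$ is interior to a cube on which some $k\times k$ submatrix of $\partial h/\partial y_J$ is close to a fixed invertible matrix. On each slice of that cube, the corresponding $k$ components of $h$ are injective and have Jacobian determinant bounded away from zero. Change variables and take a finite subcover. ∎

**Lemma 2.** Consider a child $y$ in Algorithm 1, with base parent $x$ and other parent $x'$. Condition on the parents, the signs, and the sets of crossed and mutated coordinates. Then the coordinates of $y$ are independent. Each $y_j$ either equals $x_j$ or has on $I$ a density $\phi_j$ such that, for $w\in I$:

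1. $\phi_j(w)\le A/\max(|w-x_j|,\,|x_j'-x_j|)$;
2. $\Pr(|y_j-w|\le r)\ge c\,r\,\phi_j(w)$ whenever $0<r\le|w-x_j|$;
3. $c\le\phi_j(w)\le A$ if coordinate $j$ is mutated.

In particular, Algorithm 1 satisfies (V1).

*Proof.* Suppose that coordinate $j$ is mutated. A move ending in $I$ has length at most $1-\rho$, and the available side has length at least $\rho$. Whatever the input, the density on $I$ therefore lies between $\rho^{\eta_m}/2$ and $(\eta_m+1)/(2\rho)$. All three claims follow.

Suppose that it is crossed and not mutated, with $\Delta=|x_j-x_j'|>0$. The allowed values of $\beta$ form an interval containing $[0,1]$. If $w$ corresponds to the value $\beta$, then
$$
\phi_j(w)\le 2(\eta_c+1)\gamma(\beta)/\Delta,\qquad |w-x_j|\le(1+\beta)\Delta/2 .
$$
Since $\gamma\le1$ and $(1+\beta)\gamma(\beta)\le2$, claim 1 follows.

For claim 2, put $r'=2r/\Delta\le1+\beta$. If $\beta\le1/2$, the interval $[\beta,\beta+r'/3]$ lies in $[0,1]$, where $\gamma$ is nondecreasing. If $\beta>1/2$, the interval $[\beta-r'/6,\beta]$ lies in $[\beta/2,\beta]$, where $\gamma\ge2^{-\eta_c}\gamma(\beta)$. Integrate over that interval. ∎

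**Lemma 3.** Under (V1), if $U$ is oblique, then
$$
\mathbb E\big[|y-x|;\ y\in U\cap S_b\big]\le Cb, \tag{2}
$$
$$
\Pr\big(y\in U,\ |y-x|>\lambda\|h(y)\|\big)\le C/\lambda\qquad(\lambda>0). \tag{3}
$$
Under (V2), if $U$ is curved and $b\le1$, the expectation in (2) is at most $C\sqrt b$.

*Proof.* Bound $|y-x|$ by $\sum_j|y_j-x_j|$, and in the $j$th term condition on the other coordinates. The factor $|y_j-x_j|$ cancels the denominator in (V1). Lemma 1 then gives (2).

For (3), some $j$ satisfies $|y_j-x_j|\ge|y-x|/\sqrt n$. Cover $U$ by finitely many cubes, on each of which some $|\partial_jh_i|$ is at least $\kappa>0$. Fix a cube and the other coordinates. On the resulting segment, $\|h(y)\|\ge\kappa|y_j-a|$, where $a$ minimizes $|h_i|$.

The event thus forces $|y_j-x_j|>\lambda'|y_j-a|$, with $\lambda'=\kappa\lambda/\sqrt n$. Equivalently, $(a-x_j)/(y_j-x_j)$ lies within $1/\lambda'$ of $1$. For $\lambda'\ge3$, condition (V1) bounds the probability of this by
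$$
A\log\frac{\lambda'+1}{\lambda'-1}\le\frac{3A}{\lambda'} .
$$
Sum over cubes and indices. For $\lambda'<3$, enlarge $C$.

Under (V2), the expectation is at most $A$ times the largest measure of the intersection of a line with $U\cap S_b$. Cover $U\times\{|e|=1\}$ by finitely many products of a ball and a set of directions. On each, some $h_i$ has first or second directional derivative at least $\kappa$ in absolute value.

In the first case, $|h_i|\le b$ on a length at most $2b/\kappa$. In the second, the first derivative is at most $\sqrt{\kappa b}$ in absolute value on an interval of length at most $2\sqrt{b/\kappa}$. Each of the two remaining intervals contributes at most $2\sqrt{b/\kappa}$. ∎

### 2.4 Initialization and Limiting Behavior

Crossover adapts its step size to the population, so the violation may fall quickly. We show that it rarely skips many scales at once. Each scale then gives one individual a chance to take over.

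**Lemma 4.** Let $\Omega$ be oblique. There is $b_0>0$ such that, if $0<2a\le b\le b_0$ and $V(x)>b$, a child $y$ of $x$ in Algorithm 1 satisfies
$$
\Pr(V(y)\le a)\le C\,\frac ab\,\Pr(V(y)\le b).
$$

*Proof.* Choose $b_0$ so that $S_{b_0}$ is an oblique subset of $I^n$. Let $L$ be a Lipschitz constant for $V$ on the box, independent of $\tau$. It suffices to argue under the conditioning of Lemma 2.

If $V(y)\le a$, then $|y_j-x_j|\ge r:=b/(2L\sqrt n)$ for some $j$. Fix $j$ and the other coordinates. Let $E$ be the set of values of $y_j$ with $V(y)\le a$ and $|y_j-x_j|\ge r$. Its measure is at most $Ca$, by Lemma 1.

For $w\in E$, the condition $|y_j-w|\le r$ implies $V(y)\le a+Lr\le b$. Lemma 2(2) therefore gives $\phi_j(w)\le\Pr(V(y)\le b)/(cr)$, the probability being conditional on the other coordinates. Integrate over $E$, average, and sum over $j$. ∎

Let $q=(1-p_c+p_c2^{-n})(1-p_m)^{2n}>0$. With probability at least $q$, a mating returns exact copies of its parents.

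**Lemma 5 (Collapse).** Let $\Omega$ be oblique, and fix $N$ and $\varepsilon>0$. There is a constant $K$, depending on $N$ and $\varepsilon$, with the following property. Let $t_0\le\infty$ be the first generation of Algorithm 1 consisting of $N$ copies of a point with $\tau<V\le K\tau$. For all small $\tau$,
$$
\Pr(t_0=\infty\text{ and a $\tau$-feasible point is eventually drawn})\le\varepsilon .
$$
If $t_0<\infty$, no $\tau$-feasible point has been drawn by then, and all later populations lie in $S_{K\tau}$.

*Proof.* The last sentence holds because neither the smallest nor the largest violation in the population can increase.

Fix an integer $M$ and $\Lambda\ge2$, and put $b_i=\Lambda^i\tau$ and $K=\Lambda^M$. Let $\sigma_i$ be the first $t$ with $\min_{P_t}V\le b_i$. Then $\sigma_M\le\dots\le\sigma_0$, and $\sigma_0$ is the first generation with a $\tau$-feasible member. Lemma 1 gives $\Pr(\sigma_M=0)\le CNK\tau$.

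Let $\mathcal F_t$ be the history up to $P_t$. On $\{t<\sigma_i\}$ every parent has $V>b_i$. Applying Lemma 4 to each child gives
$$
\Pr(\sigma_{i-1}=\sigma_i=t+1\mid\mathcal F_t)\le\frac{CN}{\Lambda}\Pr(\sigma_i=t+1\mid\mathcal F_t).
$$
Summing over $t$, we obtain $\Pr(0<\sigma_i=\sigma_{i-1}<\infty)\le CN/\Lambda$.

Suppose that $\sigma_i<\sigma_{i-1}$, and choose a best member $x$ of $P_{\sigma_i}$. Then $\tau<V(x)\le K\tau$. With conditional probability at least
$$
c_N=N^{-2N}q^{N/2}\binom{2N}{N}^{-1},
$$
every tournament draws $x$ twice, every child is a copy, and exactly these children survive. Call this event $E_i$. It implies $t_0<\infty$.

The event $G_i=\{\sigma_i<\sigma_{i-1}\}\setminus E_i$ belongs to $\mathcal F_{\sigma_{i-1}}$, and $\Pr(G_i\mid\mathcal F_{\sigma_i})\le1-c_N$. Hence $\Pr(G_1\cap\dots\cap G_M)\le(1-c_N)^M$. The probability in the lemma is therefore at most
$$
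(1-c_N)^M+CNM/\Lambda+CNK\tau .
$$
Choose $M$ large, then $\Lambda$ large, then $\tau$ small. ∎

### 2.5 Global Runtime Analysis

**Definition 2.** Let $Z\subset\Omega$ be compact. A population of size $N$ is *$\delta$-spread on $Z$* if there are $N$ points of $Z$, any two differing by at least $5\delta$ in every coordinate, each within $\delta$ of a member.

Typically $Z$ is part of the Pareto set. The spacing need not be even, and $\delta\in(0,1]$ may be as small as desired.

**Theorem 1 (Speed limits).** Suppose that all populations of a population algorithm lie in $S_b$ from a stopping time $t_0$ onward, where $b\le1$. Condition on the history up to $t_0$, and consider the next $T\ge1$ offspring. In (a) and (b), let $Z\subset\Omega$ be compact and let $U$ contain its $2\delta$-neighborhood.

**(a)** Suppose that $\operatorname{dist}(P_{t_0},Z)\ge2\delta$. The probability that an offspring lies in $S_b$ within $\delta$ of $Z$ is at most $CTb/\delta$ under (V1) with $U$ oblique. It is at most $CT\sqrt b/\delta$ under (V2) with $U$ curved.

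**(b)** Suppose that $U$ is doubly oblique, that the population size is always $N$, and that offspring are produced from members by steps 2 and 3 of Algorithm 1. Let $P_{t_0}$ have two members within $\delta$ of each other, or one member at least $2\delta$ from $Z$. The probability that the population becomes $\delta$-spread on $Z$ is at most $CT(b/\delta)^2$.

**(c)** Let $\Omega=Z\cup Z'$ be separated, and put $\delta=\operatorname{dist}(Z,Z')/3$. Assume (V1), let $b$ be sufficiently small, and let $P_{t_0}$ lie within $\delta$ of $Z'$. The probability that an offspring lies in $S_b$ within $\delta$ of $Z$ is at most $CTb^s$.

*Proof of (a).* Put $\psi=(2\delta-\operatorname{dist}(\cdot,Z))_+$. Let $\mu_k$ be the maximum of $\psi$ over $P_{t_0}$ and those of the next $k$ offspring that lie in $S_b$. Thus $\mu_0=0$. The base parent $x$ of the $k$th offspring $y$ satisfies $\psi(x)\le\mu_{k-1}$, so
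$$
\mu_k-\mu_{k-1}\le|y-x|\,\mathbf 1\{y\in U\cap S_b\}.
$$
Lemma 3 bounds $\mathbb E\mu_T$ by $CTb$ or $CT\sqrt b$. Success requires $\mu_T\ge\delta$, so Markov's inequality finishes the proof.

*Proof of (b).* Let $d_2(x,y)$ be the second largest of the numbers $|x_j-y_j|$. We first show that
$$
|x-y|\le C\,(b+d_2(x,y))\qquad\text{for }x\in S_b,\ y\in U\cap S_b. \tag{4}
$$
Otherwise there are sequences along which $(b+d_2)/|x-y|\to0$, and hence $b,d_2\to0$. Pass to limits $x^*\in\Omega$ and $y^*\in U\cap\Omega$. They differ in at most one coordinate, so $x^*=y^*$ by (B). Along a subsequence, $(x-y)/|x-y|$ tends to plus or minus the $j$th coordinate vector. Then $(h(x)-h(y))/|x-y|\to\pm\partial_jh(y^*)\ne0$. This contradicts $\|h(x)-h(y)\|\le2b$.

Define the *gain* of an offspring as $|y-x|\mathbf 1\{y\in U\cap S_b\}$. We may assume that $\delta/b$ exceeds a large constant, since otherwise the bound is trivial. By (4), a gain of at least $\delta/2$ requires two coordinates to move by at least $c\delta$. Condition (V1) and Lemma 1 with $k=2$ give
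$$
\Pr(\text{gain}\ge\delta/2)\le C(b/\delta)^2. \tag{5}
$$

Call a population *dispersed* if any two members differ by at least $\delta$ in every coordinate. Two parents in such a population are either the same member or far apart in every coordinate. By Lemma 2, each $y_j$ then has density at most $A/\delta$ on $I\setminus\{x_j\}$.

If exactly one coordinate changes, the gain is at most $Cb$ by (4). This case gives a positive gain with probability at most $Cb/\delta$. For $j\ne k$, Lemma 1 also gives
$$
\mathbb E\big[|y_j-x_j|;\ y_k\ne x_k,\ y\in U\cap S_b\big]\le A\cdot(A/\delta)\cdot Cb^2 .
$$
Summing the cases, we obtain
$$
\mathbb E[\text{gain}]\le Cb^2/\delta\qquad\text{in a dispersed population.} \tag{6}
$$

Now define
$$
D(P)=\min\Big(2\delta,\ \inf_G\max_{z\in G}\operatorname{dist}(z,P)\Big),
$$
where $G$ ranges over the $N$-point subsets of $Z$ with coordinatewise separation at least $5\delta$. If $D(P)<2\delta$, the points of a suitable $G$ use up all $N$ members. Every member is then closer than $2\delta$ to $Z$, and any two differ by more than $\delta$ in every coordinate. It follows that $D(P_{t_0})=2\delta$. It also follows that $D$ falls in one generation by at most the largest gain in that generation.

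Success requires $D\le\delta$. Consider the last earlier generation with $D=2\delta$. Either one of its offspring has gain at least $\delta/2$, or the gains made in dispersed populations sum to at least $\delta/2$. By (5), (6) and Markov's inequality, each alternative has probability at most $CT(b/\delta)^2$.

*Proof of (c).* For each $(x,y)\in Z'\times Z$, condition (D) supplies a set $J$ of $s$ indices with independent columns at $y$ and with $x_j\ne y_j$ for $j\in J$. Both properties hold uniformly on a compact product neighborhood of $(x,y)$ in $I^n\times I^n$. The interiors of finitely many such neighborhoods cover $Z'\times Z$.

For small $b$, the tube $S_b$ splits into a part near $Z'$ and a part near $Z$, and these neighborhoods cover the product of the two parts. Until the first success, every base parent lies in the first part. In each neighborhood, (V1) bounds the density of $y_J$ by a constant. Lemma 1 bounds the success probability of each offspring by $Cb^s$. ∎

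For a running time $T$, write $T\gtrsim\tau^{-\alpha}$ if, for every $\varepsilon>0$, there is $c'>0$ such that $\Pr(T<c'\tau^{-\alpha})\le\varepsilon$ for all small $\tau$. Here $c'$ may also depend on $N$ and $\delta$.

**Theorem 2 (Main theorem).** Let $\Omega$ be oblique. Run Algorithm 1, for example NSGA-II, with any fixed population size and any objectives.

**(a)** The time to draw a first $\tau$-feasible point is $\gtrsim\tau^{-1}$.

**(b)** Let $Z\subset\Omega$ be compact, with its $2\delta$-neighborhood in a doubly oblique set. The time until the population is $\tau$-feasible and $\delta$-spread on $Z$ is $\gtrsim\tau^{-2}$.

**(c)** Let $\Omega=Z\cup Z'$ be separated, and put $\delta=\operatorname{dist}(Z,Z')/3$. The time until $\tau$-feasible points have been drawn within $\delta$ of both parts is $\gtrsim\tau^{-s}$.

If $s=1$ and $\Omega$ has a regular point, the expected time in (a) is $\Theta(\tau^{-1})$. If both parts have regular points, the expected time in (c) is $\Theta(\tau^{-s})$.

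*Proof.* Apply Lemma 5 with $\varepsilon/2$. Outside an event of that probability, none of the three goals is reached unless $t_0<\infty$, and then only after $t_0$. Write $x$ for the single point of $P_{t_0}$.

While all members equal $x$, crossover has no effect. The population can change only through a mutated offspring in $S_{K\tau}$. By Lemmas 1 and 2(3), each offspring is of this kind with probability at most $CK\tau$. This proves (a).

Parts (b) and (c) follow from Theorem 1(b) and (c) with $b=K\tau$. For (c), exchange the names of the parts if $x$ is near $Z$.

For the upper bounds, all coordinates of a child mutate with probability $p_m^n$. By Lemma 2(3), its law therefore dominates $c$ times Lebesgue measure on $I^n$, whatever its parents. In a fixed neighborhood of a regular point, the $\tau$-feasible set has volume at least a constant times $\tau^s$, by the inverse function theorem. Each mating thus hits that set with conditional probability at least of order $\tau^s$. ∎

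The constant $K$ obtained in Lemma 5 is enormous for large $N$. The next theorem avoids it. Its basis is that the algorithm ignores the objectives until it has feasible points to compare.

**Theorem 3 (Large populations).** Let the objective $f$ be random and independent of the random numbers of Algorithm 1. Let $Z=Z(f)\subset\Omega$ be a random compact set whose $3\delta$-neighborhood lies in a fixed oblique set $U$. Put
$$
\omega=\sup_x\Pr(\operatorname{dist}(x,Z)\le3\delta).
$$
For $\tau\le\delta$ and all $N$ and $T\ge1$, the probability that $P_0$ or the first $T$ offspring contain a $\tau$-feasible point within $\delta$ of $Z$ is at most
$$
2N\omega+CN(\tau/\delta)^{c}+CT\tau/\delta. \tag{7}
$$
If $U$ is doubly oblique, the same bound with last term $CT(\tau/\delta)^2$ applies to reaching a $\tau$-feasible population that is $\delta$-spread on $Z$.

The middle term can be omitted if tournaments between $\tau$-feasible members are decided by a fair coin, as in constrained NSGA-III.

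*Proof.* Let $t_1$ be the first generation with a $\tau$-feasible member, and $t_2$ the first with only such members. Nothing is found if $t_1=\infty$. We bound the probability that a $\tau$-feasible point within $2\delta$ of $Z$ is drawn by generation $t_2$. Theorem 1 with $b=\tau$ then supplies the last term.

The pool from which $P_{t_1}$ is selected is independent of $f$. (If $t_1=0$, take the pool to be $P_0$.) Except with probability $2N\omega$, all its points are farther than $3\delta$ from $Z$. With fair-coin tournaments the same holds for the pool at $t_2$, which proves the last assertion. In general we must control the generations between $t_1$ and $t_2$. Condition on $f$ and on such a pool at $t_1$.

*This phase is short.* If $F$ members are $\tau$-feasible, the number of matings that copy one of them dominates $X\sim\operatorname{Bin}(N/2,qF/N)$. We have $\mathbb Ee^{-X/F}\le e^{-q/4}$. The inequality $1/(1+u)\le(1+e^{-u})/2$ for $u\ge0$ gives
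$$
\mathbb E\frac{F}{F+X}\le\frac{1+e^{-q/4}}2\le1-\frac q{10}.
$$
Before $t_2$, every $\tau$-feasible point survives and $F<N$. Iterating the bound on $1/F$ yields
$$
\Pr(t_2>t_1+k)\le N(1-q/10)^k. \tag{8}
$$

*A short phase cannot reach the target.* Put
$$
\psi=(3\delta-\operatorname{dist}(\cdot,Z))_+,\qquad H=\tau+\|h\|,\qquad\Phi=(1+\psi/H)^{1/2}.
$$
Let $L$ be a Lipschitz constant for $H$ on the box. For a child $y$ of $x$, put $R=|y-x|/H(y)$. Then $H(x)\le(1+LR)H(y)$ and $\psi(y)\le\psi(x)+|y-x|$. Hence
$$
\Phi(y)^2\le\Phi(x)^2\big(1+(L+1)R\big).
$$
Outside $U$ we have $\Phi=1$. By (3), $\sqrt R\,\mathbf 1\{y\in U\}$ has bounded mean. Therefore $\mathbb E\Phi(y)\le C_1\Phi(x)$.

Each member is the base parent of at most two offspring in expectation. The sum of $\Phi$ over the pool thus grows in conditional mean by a factor at most $C_2=1+2C_1$ per generation. It starts at no more than $2N$. A $\tau$-feasible point within $2\delta$ of $Z$ has $\Phi\ge\sqrt{\delta/(2\tau)}$. By the maximal inequality for nonnegative supermartingales, such a point appears by generation $t_1+k$ with probability at most
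$$
2NC_2^{\,k}\sqrt{2\tau/\delta}. \tag{9}
$$
Take $k=\lceil\log(\delta/\tau)/(4\log C_2)\rceil$. Then (8) and (9) sum to at most $CN(\tau/\delta)^c$. ∎

## 3 Matching Algorithms and Numerical Continuation

### 3.1 Blind Sampling and Gaussian Mutation

Uniform sampling finds $\tau$-feasible points near any fixed finite set of regular points in $O(\tau^{-s})$ expected draws. Under the hypotheses of Theorem 2, NSGA-II therefore does not improve on the order of blind sampling for task (a) when $s=1$, for task (b) when $s=2$, or for task (c).

The exponents in Theorem 1(a) cannot be raised for their classes of operators.

**Proposition 1.** Suppose that there are no inequalities, that $J_h$ has rank $s$ on $\Omega$, and that $f_1$ is $C^2$. Start at $x^0\in\Omega$, and suppose that $z$ is the only critical point of $f_1|_\Omega$ with $f_1\le f_1(x^0)$. Keep one member $x$, and accept only $\tau$-feasible offspring that lower $f_1$.

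Let $\zeta$ be standard Gaussian and $\Pi$ the orthogonal projection onto $\ker J_h(x)$. For fixed $\delta>0$, the expected time to come within $\delta$ of $z$ is

- $O(\tau^{-1})$ for $y=x+\tau\zeta$, which satisfies (V1);
- $O(\tau^{-1/2})$ for $y=x+\sqrt\tau\,\Pi\zeta+\tau(\zeta-\Pi\zeta)$, which satisfies (V2).

*Proof.* Constants here may depend on $f_1,x^0$ and $\delta$. By compactness, $|\Pi\nabla f_1(x)|\ge c$ before arrival, once $\tau$ is small. Let $e$ be the unit vector opposite to $\Pi\nabla f_1(x)$. Let $\nu=-J_h(x)^+h(x)/\tau$, where $J_h^+$ is the pseudoinverse. The vector $\nu$ is bounded.

Consider $\zeta$ in a sufficiently small fixed ball about $\lambda e+\nu$. For the first rule take $\lambda$ large, and for the second take $\lambda>0$ small. Taylor's formula gives $\|h(y)\|\le\tau$, and $f_1$ falls by at least $c\tau$ or $c\sqrt\tau$, respectively. This event has probability bounded below, and $f_1$ is bounded on the box. ∎

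### 3.2 Homotopy Continuation

Fix the objective weights. Suppose that the homotopy path of Ogunleye et al. (2026) is regular up to its endpoint, and that the Karush–Kuhn–Tucker system has a nonsingular, locally Lipschitz Jacobian there. A number of predictor–corrector steps independent of $\tau$ reaches the region of quadratic convergence of Newton's method (Allgower and Georg 1990). A further $O(\log\log(1/\tau))$ steps give accuracy $\tau$.

On problems meeting both sets of hypotheses, continuation, which uses derivatives, thus has cost logarithmic in the number of feasible digits. The cost of NSGA-II is exponential in that number.

## 4 Examples

**Example 1 (The bi-objective benchmark of Ogunleye et al.).** The constraints are $x_1^2+\dots+x_4^2\le10$ and
$$
4x_1-2x_2+0.8x_3+0.6x_4+0.5x_5^2=0,\qquad x_1+2x_2-x_3-0.5x_4+x_5=2 .
$$
The feasible set is bounded. Take any search box containing it in its interior, and rescale.

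The second equality makes $\Omega$ oblique and prevents a coordinate line from meeting it twice. In the original variables, the ratios of the two entries in the five columns of $J_h$ are $4,-1,-0.8,-1.2$ and $x_5$. Every compact subset of $I^n$ on which $x_5$ avoids those four values is therefore doubly oblique.

For every fixed $N$, Theorem 2 gives time $\gtrsim\tau^{-1}$ to become feasible. It gives time $\gtrsim\tau^{-2}$ to become $\delta$-spread, for small fixed $\delta$, on any compact part of the Pareto set avoiding those values. This agrees qualitatively with the reported loss of coverage. Our constants do not predict the reported numbers.

**Example 2 (A convex problem).** Let $x^c$ be the center of the box, and let $W=(j^{\,i-1})$ be the $s\times n$ Vandermonde matrix, with $d=n-s\ge1$. Put
$$
h(x)=W(x-x^c),\qquad g(x)=|x-x^c|^2-\tfrac1{16},\qquad f(x)=\big(|x-a|^2,\,|x-a'|^2\big),
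$$
where $a,a'$ are uniform on the disk $\Omega$. The Pareto set is the segment $[a,a']$. The weighted objectives are strongly convex with minimizers inside the disk, so Section 3.2 applies.

Take $Z=\{a\}$, $\delta=1/24$ and $\rho=1/8$. Then $\omega\le2^{-d}$. By (7), NSGA-II finds a $\tau$-feasible point within one sixth of the disk's radius of $a$ with probability at most
$$
2^{1-d}N+CN\tau^c+CT\tau .
$$
For small $\tau$, even a population of size $2^{d-3}$ does not remove the $1/\tau$ cost.

**Example 3 (A disconnected problem).** Keep $h$, and replace the disk by two small disks whose centers differ in every coordinate. Such centers exist because any $s$ columns of $W$ are independent. Take $g$ to be the product of the two defining quadratics, and the objectives to be the squared distances to the centers. The partition is separated, and the Pareto set meets both parts. NSGA-II needs $\Theta(\tau^{-s})$ expected evaluations to visit both.

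**Example 4 (A sphere).** For a spherical constraint every $U$ is curved. Once the population is $\tau$-feasible and stays so, parent-centered Gaussian mutation needs order $\tau^{-1/2}$ evaluations to reach a region a fixed distance away. This holds however its covariance is adapted.

## 5 Conclusion and Future Work

On oblique feasible sets, NSGA-II with a fixed population size pays at least a power of $1/\tau$ for its equality constraints. In the cases identified above, that power is the one paid by blind sampling. Changing the ranking of feasible points cannot help, since the theorems hold for every such ranking.

The results have four main limitations.

- Theorem 2 needs all of $\Omega$ to be oblique, which excludes a full sphere. Theorems 1(a) and 3 need their conditions only near the target.
- Theorems 2 and 3 are stated for an algorithm that retains duplicates. Theorem 1 also covers implementations that remove them.
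- The $\tau^{-2}$ bound concerns spreading all $N$ members.
- Shrinking tolerances, repair operators and archives of infeasible parents are not covered.

It remains open whether the collapse in Lemma 5 holds with constants polynomial in $N$, and what the exact exponent for spreading is when $s\ge3$.
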